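# The Size of Stable Bidding Clubs in Large First-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A member of a bidding club in a first-price auction may prefer to leave and let the others collude. We determine how large a club can be if no member has this preference. Valuations are private and i.i.d., with a positive $C^2$ density on $[0,1]$. Clubs control their members' bids, and membership is chosen before valuations are known.

If the partition into clubs is public and the number of agents is large enough, every stable partition consists of clubs with at most three members. With a single club the equilibrium size is exactly three, for every such density. This solves, for large auctions with continuous valuations, the cartel-formation game that McAfee and McMillan analyzed for two-point valuations. Stable collusion then costs the seller less than the loss of two bidders.

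We also study the hidden clubs of Leyton-Brown, Shoham and Tennenholtz, in large markets where the sizes and number of clubs have bounded relative dispersion. No hidden club of four or more is stable if the auctioneer announces nothing. Arbitrarily large clubs are stable if she announces the number of bidders.

## 1 Introduction

A bidding club replaces several competing bids by one. In a second-price auction the resulting gain goes to the club alone. In a first-price auction the club bids less aggressively, and its rivals share in the gain. An agent invited to a club can therefore stay out and profit from the restraint of those who join. This paper asks how large a club can be before staying out becomes the better choice.

Leyton-Brown, Shoham and Tennenholtz [2002] gave a protocol under which several clubs operate in one first-price auction, outsiders behave strategically, and invited agents choose to join. In that protocol a single refusal dissolves the club, so nobody can free ride on it. We let the remaining members carry on. The size of the clubs that survive then depends on what bidders learn about one another.

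### 1.1 Related Work

#### 1.1.1 Collusion in Second-Price Auctions

Graham and Marshall [1987] and Mailath and Zemsky [1991] showed how rings of any size can collude in a second-price auction. A ring does not change an outsider's payoff there, so free riding does not limit its size. Robinson [1985] argued that first-price auctions resist collusion better because members are tempted to outbid their own ring. Our results give a reason that applies even when a ring has full control of its members' bids.

#### 1.1.2 Collusion in First-Price Auctions

McAfee and McMillan [1992] studied the formation of a single partial cartel when valuations lie in $\{0,1\}$. In that model the equilibrium size is at least three and depends on the probability of the high valuation.

With continuous valuations a partial cartel makes the auction asymmetric, and the equilibrium generally has no closed form. Marshall, Meurer, Richard and Stromquist [1994] computed examples and observed free riding. Waehrer [1999] proved that members of smaller coalitions earn more per head than members of larger ones. This compares agents within one equilibrium, whereas stability compares the equilibria before and after a defection. Tu and Ju [2015] found that free riding generally keeps an optimally chosen ring from being all-inclusive, especially when there are many bidders. Marshall and Marx [2007] study what a given ring can enforce, and Biran and Forges [2011] study core stability. We know of no earlier bound on the size of stable clubs that holds for general continuous distributions and does not grow with the market.

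Our model of hidden clubs is that of Leyton-Brown et al. [2002], as revised by Leyton-Brown, Tennenholtz, Bhat and Shoham [2008]. The observation that independent, privately known club sizes make the auction symmetric is theirs.

#### 1.1.3 Other Related Work

Our notion of stability is the internal stability of d'Aspremont et al. [1983]. A stable size of three is familiar from coalition models with quadratic payoffs, such as Barrett's [1994]. Here the quadratic form has to be derived from the auction. Fibich and Gavious [2003] developed perturbation expansions for asymmetric first-price auctions, and Fibich and Gavish [2015] described a boundary layer at the top bid in large ones. Such a layer appears in section 5.2.

### 1.2 Distinguishing Features of the Model

1. Valuations are continuous, and no parametric form or hazard-rate condition is assumed.
2. Any number of clubs may be present. Public clubs may have any sizes, up to the whole market.
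3. A club makes no threats. After a defection its remaining members bid in their own joint interest.
4. Outsiders respond optimally to what they observe.

### 1.3 The Results at a Glance

All results assume a positive $C^2$ density and a sufficiently large market. Theorems 3 and 4 also assume bounds on relative dispersion, stated in section 6.

| What bidders learn | Size of stable clubs | Result |
|---|---|---|
| The whole partition | At most three in any stable partition | Theorem 1 |
| The whole partition, with one open club | Exactly three in equilibrium | Theorem 2 |
| Only the number of bidders | Arbitrarily large | Theorem 3 |
| Nothing | At most three | Theorem 4 |

The number three comes from two opposing effects. An agent who leaves a small public club of size $k$ no longer shades his bid for the sake of his partners, and gains $(k^2-1)/2$ in suitable units. He also makes the auction more competitive, and loses $2(k-1)$. His net gain is $(k-1)(k-3)/2$.

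When only the number of bidders is announced, outsiders mistake the defector for an additional club. Their reaction is of a larger order than either effect.

### 1.4 Overview

Section 2 gives the model, and section 3 recalls the equilibria that we use. Section 4 proves estimates for asymmetric first-price auctions that are uniform in the number of bidders. Section 5 applies them to public clubs, and section 6 treats hidden clubs. Sections 7 and 8 contain discussion and conclusions.

## 2 Auction Model

### 2.1 The Economic Environment

One good is for sale. Agents are risk-neutral and have independent private valuations with distribution $F$ on $[0,1]$. **Throughout, the density $f$ is positive and twice continuously differentiable on $[0,1]$.** We write $\underline f=\min f$, $\bar f=\max f$ and $L=\bar f/\underline f$.

Agents are partitioned into clubs, and an independent bidder counts as a club of size one. A club's coordinator learns its members' valuations and submits one bid, chosen to maximize their total expected utility. The valuations can be elicited with balanced transfers [d'Aspremont and Gérard-Varet, 1979]. A club of size $k$ thus acts as one bidder with distribution $F^k$.

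We consider two environments.

- **Public clubs.** There are $n$ agents, and the partition is common knowledge when bids are placed.
- **Hidden clubs.** The number $m\ge2$ of clubs is random, and if $m$ is possible then so is $m+1$. Club sizes are drawn from a distribution $\gamma$, independently of each other and of $m$. Each club knows its own size.

### 2.2 The Auction Mechanism

The good is sold in a sealed-bid first-price auction with no reserve price and uniform tie-breaking. We consider equilibria in which nobody bids above his valuation. A public club containing all agents obtains the good at price zero.

With hidden clubs the auctioneer follows one of two policies. Under *participation revelation* she announces the number of registered bidders before taking bids, and each club registers once. Under *no disclosure* she announces nothing.

### 2.3 Defection and Stability

Before valuations are drawn, a member of a club of size $k\ge2$ may *defect* and bid alone. The other $k-1$ members, whom we call the *rump*, observe this and continue as a club.

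With public clubs everyone observes the new partition, and an equilibrium for it is played. With hidden clubs the other clubs see only the auctioneer's announcement, if any, and keep their strategies. The defector and the rump then play an equilibrium against each other, with the outside bids acting as a secret reserve price (see Jackson and Swinkels [2005] on existence). Our results hold for every choice of these equilibria.

A *member's payoff* is his club's expected payoff divided by its size. A club is **stable** if a defector's expected payoff does not exceed a member's payoff. A partition is stable if all its clubs are. Since members are identical *ex ante*, no unequal division could hold an unstable club together.

## 3 First-Price Auctions

### 3.1 First-price auctions with public clubs

**Proposition 1** (Lebrun [1999]). *Let $m\ge2$ bidders have distributions $F^{k_1},\dots,F^{k_m}$. An equilibrium exists. In every equilibrium the bidders have a common top bid $\bar b$ and continuous, strictly increasing inverse bid functions $\phi_i$ from $[0,\bar b]$ onto $[0,1]$. On $(0,\bar b]$ these are differentiable and satisfy $\phi_i(b)>b$ and*

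$$\sum_{j\ne i}\frac{d}{db}\log F^{k_j}(\phi_j(b))=\frac1{\phi_i(b)-b}.\tag{1}$$

### 3.2 First-price auctions with hidden clubs

Let $\Psi(v)$ be the probability, as assessed by a club, that every agent outside it has valuation at most $v$. Since sizes are independent, $\Psi$ is the same for all clubs. The following equilibrium is standard [Harstad, Kagel and Levin, 1990; Leyton-Brown et al., 2008], and it is the one that hidden clubs play.

**Proposition 2.** *It is an equilibrium for every club with valuation $v$ to bid*

$$\beta(v)=v-\frac1{\Psi(v)}\int_0^v\Psi(u)\,du.\tag{2}$$

*Proof.* Bidding $\beta(w)$ yields $\int_0^w\Psi+(v-w)\Psi(w)$, which is uniquely maximized at $w=v$. Bids above $\beta(1)$ do worse than $\beta(1)$. ∎

Under participation revelation with announcement $m$ we have $\Psi=G^{m-1}$, where $G=\sum_k\gamma(k)F^k$. We call the resulting bid function $\beta_m$. Under no disclosure $\Psi=\mathbb E[F^N]$, where $N$ is the number of outside agents as assessed by a club.

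### 3.3 A change of scale

Given a large integer $n$, put $\epsilon=1/n$. We describe a valuation $v$ by its *type* $x=-n\log F(v)$, so small types are high valuations. The type of a club of size $k$ is exponential with rate $k\epsilon$. We also multiply all amounts of money by $nf(1)$. Type $x$ then has valuation $V(x)=nf(1)F^{-1}(e^{-\epsilon x})$, and

$$g(x):=-V'(x)=\frac{f(1)e^{-\epsilon x}}{f(F^{-1}(e^{-\epsilon x}))}.$$

Thus $g(x)=h(\epsilon x)$, where $h$ is bounded and independent of $n$, $h(0)=1$, and $\log h$ has two bounded derivatives. With $a=-h'(0)$,

$$g(y)\le Lg(x)\ \text{ for } y\ge x,\qquad g'/g=O(\epsilon),\qquad g(x)=1-a\epsilon x+O(\epsilon^2x^2).\tag{3}$$

Since $g$ changes by a factor $e^{O(\epsilon)}$ on intervals of bounded length,

$$V(x)-V(y)=O(g(x))\ \Longrightarrow\ y-x=O(1)\ \text{ and }\ V(x)-V(y)=(y-x)g(x)e^{O(\epsilon)}.\tag{4}$$

Implied constants, and positive constants $c,C$, depend only on $F$ and on explicitly fixed parameters $\eta$ and $R$. They do not depend on the partition or the equilibrium. Estimates are asserted for all sufficiently large $n$.

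## 4 Equilibria of Asymmetric Auctions

### 4.1 The Equilibrium Equations

Fix a public partition into $m\ge2$ clubs. Put $\alpha_i=k_i/n$, and number the clubs so that $\delta:=\alpha_1\ge\dots\ge\alpha_m$. Note that $\epsilon\le\delta$.

For $t\ge0$, let $b(t)$ be the amount that exceeds all submitted bids with probability $e^{-t}$. Let $x_i(t)$ be the type with which club $i$ bids $b(t)$. By Proposition 1 these functions are $C^1$, and $x_i$ increases from $0$ to $\infty$. Define

$$\theta_i=\alpha_ix_i',\qquad \mu=-b',\qquad M_i=V(x_i)-b.$$

Here $\theta_i\ge0$ is club $i$'s share of the wins at price $b(t)$, and $M_i$ is its margin. The definition of $t$ and equation (1) give

$$\sum_i\alpha_ix_i=t,\qquad\sum_i\theta_i=1,\qquad(1-\theta_i)M_i=\mu>0.\tag{5}$$

Let $Q_i(x)$ be the probability that type $x$ of club $i$ wins, so that $Q_i(x_i)=e^{\alpha_ix_i-t}$. The envelope theorem gives

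$$M_iQ_i(x_i)=\int_{x_i}^\infty g(y)Q_i(y)\,dy.\tag{6}$$

Let $\pi_i$ be $f(1)n^2$ times a member's payoff in club $i$, measured in the original money. We write $\langle\psi\rangle=\int_0^\infty e^{-t}\psi(t)\,dt$, and often use the identity $\langle\psi'\rangle=\langle\psi\rangle-\psi(0)$. In this notation $\pi_i=\langle M_ix_i'\rangle$.

**Lemma 1.** *If $\alpha_i\ge\alpha_j$, then $x_i\le x_j$ and $\theta_i\ge\theta_j$. In particular $x_1\le t\le x_m$ and $Q_1(x)\le e^{-(1-\delta)x}$. For all $i$ and $j$,*

$$\pi_i=\langle\Lambda_i(x_i)\rangle,\quad\text{where }\ \Lambda_i(x)=\int_0^xg(y)\frac{e^{\alpha_iy}-1}{\alpha_i}\,dy,\tag{7}$$

$$\pi_j-\pi_i=\Big\langle\int_{x_i}^{x_j}\big(V(y)-b-\mu\big)\,dy\Big\rangle.\tag{8}$$

*Proof.* Wherever $x_i>x_j$, (5) gives $\theta_i<\theta_j$ and hence $x_i'<x_j'$. Both types start at zero, so $x_i\le x_j$ throughout. Then (5) gives $\theta_i\ge\theta_j$.

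By (6) and Fubini's theorem, $\pi_i=\int gQ_i(1-e^{-\alpha_iy})\alpha_i^{-1}dy$. At $y=x_i(t)$ the integrand is $\Lambda_i'(y)e^{-t}$, which gives (7).

The function $e^{-t}\int_0^{x_i}(V-b)\,dy$ vanishes at $0$ and at $\infty$. Integrating its derivative shows that $\pi_i=\langle\int_0^{x_i}(V-b-\mu)\,dy\rangle$, which gives (8). ∎

### 4.2 Uniform Bounds

**Lemma 2.** *Fix $\eta>0$ and suppose that $\delta\le1-\eta$. Uniformly in $t$, $i$ and $j$,*

$$x_i-t=O(\delta),\qquad\theta_i=O(\delta),\qquad M_i=g(t)e^{O(\delta)},\qquad\mu=g(t)e^{O(\delta)},\tag{9}$$

$$x_m-x_i=\theta_i-\theta_m+O(\delta\theta_i),\tag{10}$$

$$\pi_j-\pi_i=\tfrac12\big\langle g\theta_i^2e^{O(\delta)}-g\theta_j^2e^{O(\delta)}\big\rangle.\tag{11}$$

*Proof.* Put $D=t-x_1$ and $w=x_1+D/(1-\delta)$. Then $w$ is a weighted mean of $x_2,\dots,x_m$. We have $t\le w\le x_m$ and $Q_1(x_1)=e^{-(1-\delta)w}$.

In (6), bound $Q_1(y)$ by $Q_1(x_1)$ for $y\le w$ and by $e^{-(1-\delta)y}$ for $y>w$. This gives

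$$M_1\le V(x_1)-V(w)+\frac{Lg(w)}{1-\delta},\qquad\text{so}\qquad\mu\le M_m\le V(w)-b\le\frac{Lg(w)}{1-\delta}.$$

Also $M_1-\mu\ge V(x_1)-V(w)\ge(w-x_1)g(w)/L$. Therefore

$$\frac{\theta_1}{1-\theta_1}=\frac{M_1-\mu}{\mu}\ge\frac D{L^2}.$$

Since $D'=1-\theta_1/\delta$ and $D(0)=0$, it follows that $D\le L^2\delta/(1-\delta)$. Hence $w-x_1=O(\delta)$ and $M_i\le M_1=O(g(t))$.

Next, $0\le V(x_i)-V(x_m)=\theta_iM_i-\theta_mM_m\le\theta_iM_i$. For $i=1$, (4) gives $x_m-x_1=O(1)$. For every $i$ it then gives $x_m-x_i=O(\theta_i)$. Thus

$$x_m-t=\sum_i\alpha_i(x_m-x_i)=O(\delta),$$

and so $x_i-t=O(\delta)$ for all $i$.

Consequently $Q_i(x)=e^{-(1-\alpha_i)x+O(\delta)}$, and (3) and (6) give $M_i=g(t)e^{O(\delta)}$. Since $\theta_m\le1/m\le\delta$, the same estimate holds for $\mu=(1-\theta_m)M_m$. Then $1-\theta_i=\mu/M_i=e^{O(\delta)}$. This proves (9).

Dividing the identity for $V(x_i)-V(x_m)$ by $g(t)$ gives (10). Finally, substitute $u=V(y)-b-\mu$ in (8). This variable is nonnegative and runs between $\theta_iM_i$ and $\theta_jM_j$, while $g(y)=g(t)e^{O(\delta)}$. This gives (11). ∎

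### 4.3 Payoffs When All Clubs Are Small

Let $H=\sum_i\alpha_i^2$ and $S=\sum_i\langle g(t)(e^{\alpha_it}-1)\rangle$. Both are explicit functions of the partition.

**Proposition 3.** *If $\delta\le1/4$, then for every club $j$,*

$$\pi_j=S+\tfrac12H^2-\tfrac12\alpha_j^2+O(\delta^{5/2}).\tag{12}$$

*Proof.* We first locate the equilibrium to first order. Put

$$r_i=\theta_i-\alpha_i,\qquad e_i=x_i-t+\alpha_i-H,\qquad\xi=x_m+\theta_m-t-H.$$

All three are $O(\delta)$. By (5) and (10),

$$\alpha_ie_i'=r_i,\qquad\sum_ir_i=\sum_i\alpha_ie_i=0,\qquad e_i=\xi-r_i+O(\delta\theta_i).\tag{13}$$

Hence

$$\tfrac12\Big(\sum_i\alpha_ie_i^2\Big)'=\sum_ie_ir_i=-\sum_ir_i^2+O(\delta^2).$$

Applying $\langle\cdot\rangle$ gives $\langle\sum r_i^2\rangle=O(\delta^2)$. By (13), $\xi=\sum\alpha_ir_i+O(\delta^2)$. Since $H\le\delta$, the Cauchy–Schwarz inequality gives $\langle\xi^2\rangle=O(\delta^3)$.

For a single club,

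$$\tfrac12\alpha_i(e_i^2)'=-e_i^2+e_i\xi+O(\delta^3)\le-\tfrac12e_i^2+\tfrac12\xi^2+O(\delta^3).$$

Applying $\langle\cdot\rangle$ again gives $\langle e_i^2\rangle=O(\delta^3)$, and then $\langle r_i^2\rangle=O(\delta^3)$ by (13). Now (11) gives

$$\pi_j-\pi_i=\tfrac12(\alpha_i^2-\alpha_j^2)+O(\delta^{5/2}).$$

It remains to compute the average payoff. By (3),

$$\Lambda_i'(t)=tg(t)+\tfrac12\alpha_it^2+O(\delta^2e^{t/2}),\qquad\Lambda_i''(t)=1+O(\delta e^{t/2}).$$

Expand (7) about $t$, with $d_i=x_i-t=H-\alpha_i+e_i$. The terms containing $tg(t)$ cancel because $\sum\alpha_id_i=0$. We obtain

$$\sum_i\alpha_i\pi_i=S+\tfrac12\Big\langle t^2\sum_i\alpha_i^2d_i+\sum_i\alpha_id_i^2\Big\rangle+O(\delta^3).$$

Replacing $d_i$ by $H-\alpha_i$ costs $O(\delta^{5/2})$. Since $\langle t^2\rangle=2$, the average is $S+\frac12(H^2-\sum\alpha_i^3)+O(\delta^{5/2})$. Adding $\sum_i\alpha_i(\pi_j-\pi_i)$ gives (12). ∎

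### 4.4 A Technical Lemma

Proposition 3 says little when a club holds a fixed fraction of the market. For that case we show that one defection barely moves the equilibrium.

Tildes refer to the auction after a member leaves club 1. The rump keeps index 1, the defector has index 0, and the other clubs keep their indices.

**Lemma 3.** *If $\eta\le\delta\le1-\eta$, then $\tilde\pi_1=\pi_1+O(\epsilon)$.*

*Proof.* We compare the two equilibria at equal bids. Let $t_0$ be the least $t\ge0$ with $b(t)\le\tilde b(0)$. For $t\ge t_0$ define $s(t)$ by $\tilde b(s)=b(t)$, and put $y_i(t)=\tilde x_i(s(t))$.

Lemma 2 applies to both auctions. It gives $V(t)-b(t)=O(g(t))$ and $V(s)-b(t)=O(g(s))$. By (3) and (4), $s-t=O(1)$, and so $y_i=t+O(1)$.

For $1\le i\le m$ put $z_i=\alpha_i(x_i-y_i)$, and let $\lambda=1-s'$. The two versions of (5) read

$$1-\alpha_ix_i'=\mu/M_i,\qquad s'-\tilde\alpha_iy_i'=\mu/\tilde M_i(s).$$

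Subtracting these, and using the first equation of (5), we obtain

$$z_i'=\lambda-\frac{c_iz_i}{\alpha_i}-\epsilon y_1'\mathbf 1_{\{i=1\}},\qquad\sum_iz_i=t-s+\epsilon(y_0-y_1).\tag{14}$$

Here $c_i(t)$ is $\mu/(M_i\tilde M_i)$ times the mean of $g$ between $x_i$ and $y_i$. By (9), $c\le c_i\le C$.

*The differences nearly have a common sign.* Let $Z^+$ and $Z^-$ be the sums of the positive and negative parts of the $z_i$. At $t_0$ either all $x_i$ or all $y_i$ vanish, so $\min(Z^+,Z^-)=0$ there.

At almost every $t$ where both sums are positive, (14) gives the following bounds.

- If $\lambda\le0$, then $(Z^+)'\le0$. If $\lambda>0$, the nonempty set of indices with $z_i\le0$ contributes at least $\lambda-\epsilon y_1'$ to $\sum z_i'=\lambda+\epsilon(y_0'-y_1')$. In both cases $(Z^+)'\le\epsilon y_0'$.
- If $\lambda\ge0$, then $(Z^-)'\le\epsilon y_1'$. If $\lambda<0$, the nonempty set of indices with $z_i\ge0$ contributes at most $\lambda$ to $\sum z_i'$, and again $(Z^-)'\le\epsilon y_1'$.

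Writing $E=\epsilon(1+t)$, we conclude that $\min(Z^+,Z^-)\le\epsilon(y_0+y_1)=O(E)$.

*A large difference of one sign would grow exponentially.* Put

$$\Omega=t-s-\sum_i\alpha_iz_i-\epsilon\delta y_1.$$

By (14), $\Omega'=\sum c_iz_i$ and $\Omega=\sum(1-\alpha_i)z_i+O(E)$. If $Z^-\le Z^+$, these identities give

$$\eta Z^+-O(E)\le\Omega\le Z^++O(E),\qquad\Omega'\ge cZ^+-O(E).$$

If $Z^+\le Z^-$, the same bounds hold for $-\Omega$ and $Z^-$. Hence $Z^++Z^-=O(|\Omega|+E)$. There is also a constant $C_1$ such that $|\Omega|'\ge c|\Omega|/2$ whenever $|\Omega|\ge C_1E$.

Suppose that $|\Omega|>C_1\epsilon(1+t+2/c)$ at some point. Then $|\Omega|'>C_1\epsilon$, so the inequality persists and $|\Omega|$ grows exponentially. This is impossible because $\Omega=O(1+t)$. Thus $\Omega=O(E)$ and $Z^++Z^-=O(E)$.

*Payoffs.* It follows that $t-s$ and $x_1-y_1$ are $O(E)$. Since $\tilde x_1'\le1/(\delta-\epsilon)=O(1)$, we get $x_1(t)-\tilde x_1(t)=O(E)$ for $t\ge t_0$. If $t_0>0$ then $s(t_0)=0$, so $t_0=O(\epsilon)$ and the estimate also holds on $[0,t_0]$.

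The derivatives of $\Lambda_1(x)$ with respect to $x$ and $\alpha_1$ are $O((1+x)^3e^{(1-\eta)x})$. The result now follows from (7). ∎

## 5 Public Bidding Clubs

### 5.1 Stable Clubs Have at Most Three Members

We can now prove the main theorem.

**Theorem 1.** *There is an $n_0$, depending only on $F$, with the following property. In any public partition of $n\ge n_0$ agents whose largest club has at least four members, a member of that club strictly gains by defecting. Hence every stable partition consists of clubs with at most three members.*

*Proof.* Let $K=\delta n\ge4$ be the largest size. We consider three ranges of $\delta$.

*Small clubs.* Suppose that $\delta\le1/4$. A defection changes $S$ by

$$-\big\langle g(t)(e^{(\delta-\epsilon)t}-1)(e^{\epsilon t}-1)\big\rangle=-2\epsilon(\delta-\epsilon)+O(\delta^3),$$

and changes $H^2$ by $O(\delta^3)$. Applying Proposition 3 to both partitions gives

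$$\tilde\pi_0-\pi_1=\tfrac12(\delta-\epsilon)(\delta-3\epsilon)+O(\delta^{5/2}).\tag{15}$$

Since $\epsilon\le\delta/4$, the main term is at least $3\delta^2/32$. Fix $\eta\le1/(100L^2)$ so small that (15) is positive whenever $\delta\le\eta$.

*Intermediate clubs.* Suppose that $\eta\le\delta\le1-\eta$. By (11),

$$\tilde\pi_0-\tilde\pi_1\ge c\langle g\tilde\theta_1^2\rangle-C\langle\tilde\theta_0^2\rangle.$$

We have $\langle\tilde\theta_0^2\rangle\le\langle\tilde\theta_0\rangle=\epsilon\langle\tilde x_0\rangle=O(\epsilon)$. By (9) there is a constant $T$ with $\tilde x_1(T)\ge1$, so $\int_0^T\tilde\theta_1\ge\delta-\epsilon\ge\eta/2$. Also $g\ge1/2$ on $[0,T]$.

By Cauchy–Schwarz, $\tilde\pi_0-\tilde\pi_1$ is therefore bounded below by a positive constant. Lemma 3 gives $\tilde\pi_0>\pi_1$ for large $n$.

*Dominant clubs.* Suppose that $\delta\ge1-\eta$. Put $l=n-K$ and use the original units. By Lemma 1 the club wins with probability at most $F(v)^l$ at valuation $v$. A member's payoff is therefore at most

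$$\frac1K\int_0^1F^l\le\frac1{K\underline f(l+1)}.$$

This bound also holds when $l=0$.

After a defection the rump faces $l+1$ agents, none of whom bids above his valuation. With $d=1/(2\bar f(l+1))$, the bid $1-d$ wins with probability at least $(1-\bar fd)^{l+1}\ge1/2$. The rump's highest type earns $1-\bar b$, where $\bar b$ is the new top bid. Hence $1-\bar b\ge d/2$.

The defector can bid $\bar b$ whenever his valuation exceeds it, which earns at least

$$\frac{\underline f(1-\bar b)^2}2\ge\frac{\underline f}{32\bar f^2(l+1)^2}.$$

He therefore gains if $K>32L^2(l+1)$. By the choice of $\eta$ this holds for large $n$. ∎

*Remark.* Some lower bound on $n$ is necessary. With four uniformly distributed agents, a member of the all-inclusive club earns $1/5$. After a defection Lemma 1 gives $\tilde\theta_1\ge\tilde\theta_0$, so the rump's bids are stochastically higher than the defector's. A defector with valuation $v$ thus earns no more than the rump would with that valuation, which is at most $v^2/2$. His expected payoff is at most $1/6$, and the club is stable.

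### 5.2 The Cartel-Formation Game

Suppose that there is one club, which any agent may join or leave. Call $k\in\{1,\dots,n\}$ an *equilibrium size* if no member strictly gains by leaving and no outsider strictly gains by joining. The main term of (15) vanishes for a club of three, so that case is decided at the next order.

**Theorem 2.** *For all sufficiently large $n$, the unique equilibrium size of a single public club is three.*

*Proof.* Let the club have size $k\in\{2,3\}$, and put $j=k-1$. By Lemma 1 all outsiders use the same strategy; we give them index 0. Put $\Delta=x_0-x_1$. From (5),

$$x_0=t+k\epsilon\Delta,\qquad\theta_0=\epsilon(1+k\epsilon\Delta'),\qquad\theta_1-\theta_0=j\epsilon-k\epsilon(1-j\epsilon)\Delta'.$$

By (9), $\Delta=O(\epsilon)$ and $\Delta'=O(1)$. By (10), $\Delta=\theta_1-\theta_0+O(\epsilon^2)$. So $\Delta+k\epsilon\Delta'=j\epsilon+O(\epsilon^2)$ with $\Delta(0)=0$, and uniformly in $t$,

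$$\Delta=j\epsilon\big(1-e^{-t/(k\epsilon)}\big)+O(\epsilon^2).\tag{16}$$

We now refine this equation. Write $O^*(\cdot)$ for a bound that may carry an extra factor $e^{t/2}$. Since $Q_0(x)=e^{-(1-\epsilon)x+O(\epsilon^2)}$, (3) and (6) give

$$M_0=1+\epsilon-a\epsilon(t+1)+O^*(\epsilon^2).$$

By (5), $(\theta_1-\theta_0)M_0=(1-\theta_1)\int_{x_1}^{x_0}g$. Here $\theta_1=\epsilon+\Delta+O(\epsilon^2)$, and the integral is $\Delta(1-a\epsilon t)+O^*(\epsilon^3)$. Substituting gives

$$\Delta+k\epsilon(1-j\epsilon)\Delta'=j\epsilon+\Delta\big(\Delta+(2-a)\epsilon\big)+O^*(\epsilon^3).\tag{17}$$

Let $I_r=\langle t^r\Delta\rangle/r!$ for $r=0,1,2$. By (16), $I_r=j\epsilon+O(\epsilon^2)$ and $\langle t^r\Delta^2\rangle/r!=j^2\epsilon^2+O(\epsilon^3)$. Also $\langle\Delta'\rangle=I_0$ and $\langle t\Delta'\rangle=I_1-I_0$. Integrating (17) against $e^{-t}$ and $te^{-t}$ gives

$$I_0=j\epsilon+j(1-a)\epsilon^2+O(\epsilon^3),\qquad I_1=j\epsilon+j(k+1-a)\epsilon^2+O(\epsilon^3).$$

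*Payoff of an outsider.* Let $\pi^c=\langle\Lambda_0(t)\rangle$ be the payoff without collusion. We have $\Lambda_0'(t)=t+(\frac12-a)\epsilon t^2+O^*(\epsilon^2)$. By (7),

$$\begin{aligned}\pi_0-\pi^c&=k\epsilon\big(I_1+(1-2a)\epsilon I_2\big)+O(\epsilon^4)\\&=kj\epsilon^2+kj(k+2-3a)\epsilon^3+O(\epsilon^4).\end{aligned}\tag{18}$$

*Payoff of a member.* By (8), $\pi_0-\pi_1=\langle\Delta\theta_0M_0+\frac12g\Delta^2\rangle+O(\epsilon^4)$. Since $\langle\Delta\Delta'\rangle=\frac12\langle\Delta^2\rangle=O(\epsilon^2)$,

$$\langle\Delta\theta_0M_0\rangle=\epsilon I_0+j(1-2a)\epsilon^3+O(\epsilon^4)=j\epsilon^2+j(2-3a)\epsilon^3+O(\epsilon^4).$$

By (16), $\langle(\Delta-j\epsilon)^2\rangle=\frac12kj^2\epsilon^3+O(\epsilon^4)$. Together with the value of $I_0$, this gives

$$\langle g\Delta^2\rangle=j^2\epsilon^2+j^2(2-3a+k/2)\epsilon^3+O(\epsilon^4).$$

Hence

$$\pi_0-\pi_1=\big(j+\tfrac12j^2\big)\big(\epsilon^2+(2-3a)\epsilon^3\big)+\tfrac14kj^2\epsilon^3+O(\epsilon^4).\tag{19}$$

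*Comparison.* Equations (18) and (19) give the following gains over $\pi^c$.

| Agent | Gain |
|---|---|
| Member of a club of two | $\frac12\epsilon^2+O(\epsilon^3)$ |
| Outsider facing a club of two | $2\epsilon^2+(8-6a)\epsilon^3+O(\epsilon^4)$ |
| Member of a club of three | $2\epsilon^2+(19-6a)\epsilon^3+O(\epsilon^4)$ |

A second agent therefore strictly gains by joining. A third gains $11\epsilon^3+O(\epsilon^4)$, whatever the value of $a$. So sizes one and two are not equilibria, and nobody leaves a club of three. By Theorem 1, nobody joins a club of three, and no larger size is an equilibrium. ∎

### 5.3 Do stable clubs hurt the seller?

Following Bulow and Klemperer [1996], we measure revenue in bidders. Let $\mathrm{Rev}_n$ be the expected revenue from $n$ agents who do not collude.

**Corollary 1.** *Every stable public partition of $n$ agents yields revenue at least $\mathrm{Rev}_n-(2+o(1))/(f(1)n^2)$. For sufficiently large $n$ this exceeds $\mathrm{Rev}_{n-2}$.*

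*Proof.* By Theorem 1, $\delta\le3\epsilon$. In rescaled money, welfare is

$$\sum_i\langle\theta_iV(x_i)\rangle=\Big\langle\sum_i\alpha_i\int_0^{x_i}V\Big\rangle=\Big\langle\int_0^tV\Big\rangle+O(\epsilon^2),$$

because $\sum\alpha_i(x_i-t)=0$ and $|V'|\le L$. By (12), the agents receive $\sum\alpha_i\pi_i=\langle tg\rangle+H+O(\epsilon^2)$.

Rescaled revenue is thus a quantity independent of the partition, minus $H$, up to $O(\epsilon^2)$. Here $H\le3\epsilon$, while $H=\epsilon$ without collusion. This proves the first claim. The second follows from

$$\mathrm{Rev}_n-\mathrm{Rev}_{n-1}=(n-1)\int_0^1F^{n-2}(1-F)^2=\frac{2+o(1)}{f(1)n^2}.\qquad∎$$

In a second-price auction with truthful bids, a member earns $\frac1k\int F^{n-k}(1-F^k)$. This is at least a defector's payoff $\int F^{n-1}(1-F)$. Every partition is stable there, including the all-inclusive club, which leaves the seller nothing.

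## 6 Hidden Bidding Clubs

### 6.1 Participation Revelation

A defector must register separately. If there are $m$ clubs, he raises the announcement to $m+1$, and the $m-1$ outside clubs bid according to $\beta_{m+1}$. This subsection uses the original units.

**Theorem 3.** *For every $R\ge1$ there is an $m_0$, depending only on $F$ and $R$, with the following property. Suppose that club sizes lie in $[\kappa,R\kappa]$ for some $\kappa\ge1$, and that there are always at least $m_0$ clubs. Then under participation revelation every club is stable.*

The threshold does not depend on $\kappa$, so the clubs may be arbitrarily large.

*Proof.* Condition on $m$, and consider a club of size $k\ge2$. Put $\rho=G'/G$ and $\mu_m(v)=v-\beta_m(v)$.

*Reaction of the outside clubs.* We have $\kappa f/F\le\rho\le R\kappa f/F$ and $1/(Lv)\le f/F\le L/v$. So for $u\le v$,

$$(u/v)^{LR\kappa}\le G(u)/G(v)\le(u/v)^{\kappa/L}.$$

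By (2), $\mu_m(v)=O(v/(m\kappa))$ and

$$\mu_m(v)-\mu_{m+1}(v)\ge\int_0^v(u/v)^{(m-1)LR\kappa}\big(1-(u/v)^{\kappa/L}\big)\,du\ge\frac{cv}{m^2\kappa}.$$

Therefore

$$\mu_m\ge(1+c/m)\mu_{m+1}.\tag{20}$$

From now on write $\beta=\beta_{m+1}$ and $\mu=\mu_{m+1}$, so that $\beta'=m\rho\mu$.

*Strategy of the rump.* A rump with valuation $v>0$ has positive expected payoff, because nobody overbids. Suppose that it bids $\beta(w)$ with $w<1$. A higher bid cannot lower its chance of beating the defector, so $(v-\beta)G^{m-1}$ has nonpositive derivative at $w$. This says that

$$v-w\le\frac{\mu(w)}{m-1}=O\Big(\frac w{m^2\kappa}\Big).$$

The rump therefore bids at most $\beta(w)$ with probability at most $F(w)^{k-1}e^{O(1/m^2)}$.

*Payoff of the defector.* Put $Q=G^{m-1}F^{k-1}$. A defector with valuation $v>0$ earns at most $e^{O(1/m^2)}\max_{w\le1}\psi(w)$, where

$$\psi(w)=(v-\beta(w))Q(w)=\big[(v-\beta(w))G(w)^m\big]\cdot\frac{F(w)^{k-1}}{G(w)}.$$

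This also covers bids above $\beta(1)$, since $Q(1)=1$.

By Proposition 2 the bracketed factor is largest at $w=v$. The other factor has logarithmic derivative $\rho\tau$ with $|\tau|\le R$, and

$$(\log\psi)'=\rho\Big(\tau+\frac{m(v-w)}{v-\beta(w)}\Big).$$

At a maximizer this derivative is zero, or else $w=1$ and it is nonnegative. In both cases $m|v-w|\le R(|v-w|+\mu(w))$. Hence $|v-w|=O(w/(m^2\kappa))$, and the second factor changes by $e^{O(1/m^2)}$ between $v$ and $w$. The defector thus earns at most

$$e^{O(1/m^2)}\mu_{m+1}(v)Q(v).\tag{21}$$

By (20) this is less than $\mu_m(v)Q(v)$ for large $m$. A member's payoff is $\frac1k\int\mu_mG^{m-1}dF^k=\int\mu_mQ\,dF$, so defection is unprofitable. ∎

The seller's loss can now far exceed two bidders. Suppose that all clubs have size $k$, condition on $m\ge m_0$, and let $k\to\infty$. The price is in expectation the second-highest of $m$ draws from $F^k$, which is

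$$1-\frac{1+o(1)}{f(1)k}\Big(\frac1m+\frac1{m-1}\Big).$$

Since $\mathrm{Rev}_n=1-(2+o(1))/(f(1)n)$, this amounts to losing a fraction $1/(2m-1)$ of all $mk$ agents.

### 6.2 No Disclosure

Recall that $N$ is the number of agents outside a club, as assessed by that club.

**Theorem 4.** *For every $R\ge1$ there is an $n_0$, depending only on $F$ and $R$, with the following property. Suppose that for some $n\ge n_0$ we have $N\ge n$ surely and $\mathbb E[N]\le Rn$. Then under no disclosure no club with four or more members is stable.*

*Proof.* Use the scale of section 3.3 with this $n$. For a club of size $k\ge4$, the rump's type has rate $\delta=(k-1)\epsilon\ge3\epsilon$. Put

$$\Psi(x)=\mathbb E[e^{-xN/n}],\qquad U(x)=\int_x^\infty g\Psi,\qquad\mu=U/\Psi,\qquad\beta=V-\mu.$$

Outside clubs bid according to $\beta$. Against them alone, type $x$ bidding $\beta(z)$ earns

$$u(x,z)=U(x)-\int_x^zg(y)\big(\Psi(y)-\Psi(z)\big)\,dy.\tag{22}$$

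With payoffs normalized as in section 4, a member of the intact club earns $\Pi=\int U(x)e^{-(\delta+\epsilon)x}dx$.

Since $\Psi$ is log-convex, $1\le-\Psi'/\Psi\le R$. Hence $U\le Le^{-x}$, and both $\mu$ and $|\beta'|=\mu|\Psi'|/\Psi$ are within constant factors of $g$. By (4), $\beta(x)\ge V(x+C)$.

Suppose that the theorem fails along a sequence with $n\to\infty$. Pass to a subsequence on which $N/n$ converges in distribution and $\delta\to\delta_\infty\in[0,\infty]$. Then $\Psi$, $U$ and $u$ converge locally uniformly, and $\Psi'$ converges uniformly on compact subsets of $(0,\infty)$. We mark the limits with the subscript $\infty$.

*Strategy of the rump.* Optimal bids are monotone in the valuation, so all but countably many types have only one. Let $b_*(x)$ and $U_*(x)$ be the rump's bid and payoff, and put $\ell=\log(U/U_*)$.

We have $b_*\ge\beta$, because raising a lower bid to $\beta(x)$ is strictly better against the outside clubs and no worse against the defector. The defector does not overbid, so the bid $\beta(x)$ beats him with probability at least $e^{-\epsilon(x+C)}$. Thus

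$$0\le\ell(x)\le\epsilon(x+C).\tag{23}$$

So $b_*(x)$ is nearly optimal against the outside clubs alone. By (22), $b_*-\beta\to0$ uniformly on bounded sets. If $\delta\to0$, the same argument applies to the defector's bids.

*Large clubs.* If $\delta_\infty=\infty$, then $\Pi\to0$. The defector wins surely with a bid of $\beta(0)+o(1)$, which leaves type $x$ a margin of $U_\infty(0)-x+o(1)$. His payoff stays bounded away from zero, a contradiction.

If $0<\delta_\infty<\infty$, the defector's type $x>0$ earns in the limit at least

$$\max_zu_\infty(x,z)e^{-\delta_\infty z}>U_\infty(x)e^{-\delta_\infty x}.$$

The inequality is strict because $\partial_zu_\infty=0$ at $z=x$. Fatou's lemma again gives a contradiction.

*Small clubs.* Suppose that $\delta\to0$. A bid $\beta(x)+o(1)$ now beats the defector with probability $e^{-\epsilon(x+o(1))}$. Applying this to $b_*(x)$ and to $\beta(x)$ shows that $\ell(x)/\epsilon\to x$ locally uniformly. By the envelope theorem, almost everywhere

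$$\ell'=\frac g{V-b_*}-\frac g\mu=\frac{g\,(b_*-\beta)}{\mu\,(V-b_*)}\ge0.$$

The measures $\epsilon^{-1}\ell'(x)\,dx$ therefore converge weakly to Lebesgue measure on bounded intervals.

Define $s(x)\in[0,x]$ by $\beta(x-s(x))=\min(b_*(x),\beta(0))$. Since $b_*\le V$, we have $s\le C$. The formula for $\ell'$ gives $s=O(\ell')$ almost everywhere. On compact subsets of $(0,\infty)$ it gives $s=(1+o(1))\ell'U/|\Psi'|$. Hence

$$J:=\int_0^\infty\!\!\int_{y-s(y)}^yU(z)\,dz\,dy=\epsilon(B+o(1)),\qquad B:=\int_0^\infty\frac{U_\infty^2}{|\Psi_\infty'|}.\tag{24}$$

To justify the limit at the ends of the range, note that the inner integral is $O(e^{-y}\ell'(y))$. Small $y$ is then controlled by $\ell(y)/\epsilon\to y$, and large $y$ by (23). We have $0<B<\infty$ because $U_\infty\le\Psi_\infty\le|\Psi_\infty'|$.

Let $\sigma\ge0$ be smooth with compact support in $(0,\infty)$, and let the defector's type $x$ bid $\beta(x-\delta\sigma(x))$. If the rump bid according to $\beta$, then by (22) this strategy would earn

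$$\Pi+\delta^2\int_0^\infty\Big(U_\infty\sigma-\tfrac12|\Psi_\infty'|\sigma^2\Big)+o(\delta^2).$$

The supremum of the integral over $\sigma$ is $B/2$. Fix $\sigma$ so that it exceeds $2B/5$.

Against the actual rump of type $y$, the defector loses in addition only when he bids $\beta(z)$ with $z\in[y-s(y),y]$. The density of $y$ is at most $\delta$, so these losses total at most $(1+O(\delta))\delta J$. By (24) and $\epsilon\le\delta/3$, this is at most $\delta^2(B/3+o(1))$. The defector earns more than $\Pi$, which is the final contradiction. ∎

## 7 Discussion

### 7.1 Disrupting Bidding Clubs

Theorems 3 and 4 can apply to the same environment. Let every club have size $k\ge4$, and let the number of clubs be a large constant plus a geometric variable of mean one. The constant can be chosen independently of $k$. Every club is stable if the auctioneer announces the number of bidders, and no club is stable if she does not.

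Without collusion, risk-neutral bidders yield the same revenue under the two policies [McAfee and McMillan, 1987]. The possibility of large clubs gives the auctioneer a reason to withhold the count.

### 7.2 Timing

Leyton-Brown et al. let agents decide after learning their valuations. Theorems 1 and 4 carry over to that timing if a defection leaves beliefs about the defector's valuation unchanged. Without an outside subsidy, some member receives at most the average payoff. A positive measure of his valuations must then prefer to defect. Theorems 2 and 3 concern decisions made before valuations are known.

### 7.3 Limitations

We have not computed the thresholds $n_0$ and $m_0$. We have not treated unbounded valuations or densities that vanish or diverge at the top of the support, where the critical size may differ. Our defector also expects the rump to stay together. Agents who anticipate further defections, or coordinators who can commit to punishments, may sustain larger clubs.

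## 8 Conclusion

We asked how large a bidding club can be when its members are free to leave, in a large first-price auction with i.i.d. valuations from a smooth positive density. There are three answers, the last two under the dispersion bounds of section 6.

1. If clubs are public, a stable partition has no club with more than three members. A single open club has exactly three, and the seller loses less than the value of two bidders.
2. If clubs are hidden and nothing is announced, a stable club again has at most three members.
3. If clubs are hidden and the number of bidders is announced, arbitrarily large clubs are stable, with no need for a threat to disband.
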